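\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\dTV}{d_{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\radj}{\rho_{\mathrm{adj}}}
\newcommand{\rhub}{\rho_{\mathrm{hub}}}
\newcommand{\rcor}{\rho_{\mathrm{cor}}}
\newcommand{\rpar}{\rho_{\mathrm{par}}}
\allowdisplaybreaks

\title{The total variation threshold for edge midpoints\\ in high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

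\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the random geometric graph with a fixed distance parameter $\delta$ over a stationary Poisson point process in $\RR^d$, and record only the edge midpoints that fall into the unit ball. We ask up to which intensity these midpoints are indistinguishable from a Poisson point process as $d\to\infty$. For every $\delta>0$ we determine the threshold on the exponential scale. The total variation distance tends to $0$ strictly on one side of it and to $1$ strictly on the other. For $\delta>3.797\ldots$ the approximation persists in a range where exponentially many pairs of edges share a vertex and the known Chen--Stein bound diverges. For large $\delta$ it ends only when four midpoints form a parallelogram. The proof combines an expansion over trees with the smoothing effect of a Poisson process contained in the midpoints.
\end{abstract}

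\section{Introduction and main results}

Let $\eta$ be a stationary Poisson point process in $\RR^d$ with intensity $\lambda_d$ and intensity measure $\mu$, and let $\delta>0$. Join two points of $\eta$ if they are at most $\delta$ apart, and keep only the edges whose midpoint belongs to the unit ball $\BB^d$. Their number $\mathcal E_d$ has mean
\[
M:=\tfrac12\kappa_d^2\lambda_d^2\delta^d,
\]
where $\kappa_d$ is the volume of $\BB^d$. For $\delta=1/d$ and $d\to\infty$, Grygierek and Th\"ale \cite{GT} proved a central limit theorem for $\mathcal E_d$ when $M\to\infty$, and Grygierek \cite{Gry} proved a Poisson limit theorem when $M$ has a finite positive limit.

The statistic $\mathcal E_d$ is the total mass of the \emph{midpoint process}
\[
\xi_d:=\frac12\sum_{(x,y)\in\eta^2_{\neq}}\1\Big\{\norm{x-y}\le\delta,\ \frac{x+y}2\in\BB^d\Big\}\,\delta_{(x+y)/2},
\]
where $\delta_m$ is the Dirac measure at $m$. Let $\zeta_d$ be the Poisson point process on $\BB^d$ with the same constant intensity $\nu:=M/\kappa_d$. Suppose that we see the exact position of every midpoint, but none of the vertices. How large may $\lambda_d$ be before we can tell $\xi_d$ from $\zeta_d$? This is a question about
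\[
\dTV(\xi_d,\zeta_d):=\sup_{\mathcal A}|\PP(\xi_d\in\mathcal A)-\PP(\zeta_d\in\mathcal A)|,
\]
where $\mathcal A$ runs through the measurable sets of point configurations. We study it for fixed $\delta$. By scaling, this amounts to observing the graph with distance parameter $1$ through a ball of radius $1/\delta$.

\subsection{Poisson approximation in the absence of adjacent edges}

The best earlier result that we know is the following case of a theorem of Decreusefond, Schulte and Th\"ale \cite[Theorem 3.1]{DST}.

\begin{theorem}[\cite{DST}]\label{thm:DST}
Let $h:\RR^d\times\RR^d\to\{0,1\}$ be symmetric and $\mu^2$-integrable, and put $A(x):=\int h(x,y)\,\mu(\dd y)$. Let $\xi$ consist of the midpoints of the pairs $\{x,y\}\subset\eta$ with $h(x,y)=1$, and let $\zeta$ be a Poisson point process with the same intensity measure. Then $\dTV(\xi,\zeta)\le4\int A^2\,\dd\mu$.
\end{theorem}

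The integral is the expected number of ordered pairs of adjacent edges. So the bound is useful only while the graph is essentially a matching. Our observer, however, is not told which midpoints belong to adjacent edges.

\subsection{The threshold for a fixed distance parameter}

Throughout the paper $\delta$ is fixed, $\tau:=\delta^2/4$, and
\begin{equation}\label{eq:rho}
(\kappa_d\lambda_d)^{-2/d}\longrightarrow\rho\in(0,\infty).
\end{equation}
Thus $\rho$ is the limit in probability of the squared distance from the origin to $\eta$, and $M^{2/d}\to4\tau/\rho^2$. \emph{A smaller $\rho$ means a higher intensity.} Define
\[
H(u):=\begin{cases}4\min\{1,\tau\},&0\le u\le|\tau-1|,\\[1mm]
\big(2+2\tau-u-(\tau-1)^2/u\big)_+,&u>|\tau-1|.\end{cases}
\]
A vertex of squared norm $u$ has about $(H(u)/\rho)^{d/2}$ neighbours on average. With $\sup\emptyset:=0$, put
\[
\radj:=\max_{u>0}\big(uH(u)^2\big)^{1/3},\qquad
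\rhub:=\sup\big\{u>0:H(u)>\max\{u,\tau\}\big\},
\]
and, for $\tau\ge1$,
\[
\rcor:=8\max_{0\le s\le1}\sqrt{s(1-s)}\,\Big(1-\frac s\tau\Big),\qquad
\rpar:=4\max_{0\le s\le1}\big(s^2(1-s)(\tau-s)\big)^{1/4}.
\]
The bound of Theorem \ref{thm:DST} for $\xi_d$ tends to $0$ if $\rho>\radj$ and to $\infty$ if $\rho<\radj$; see Lemma \ref{lem:A}. Finally, let
\[
\tau_\pm:=\frac{5\pm2\sqrt2}{5\mp2\sqrt2},\qquad
\rho_c:=\begin{cases}\radj,&\tau<\tau_-,\\ \rhub,&\tau_-\le\tau\le\tau_+,\\ \max\{\rhub,\rcor,\rpar\},&\tau>\tau_+.\end{cases}
\]
The values $\tau_-$ and $\tau_+$ correspond to $\delta=1.053\ldots$ and $\delta=3.797\ldots$

\begin{theorem}\label{thm:main}
Fix $\delta>0$ and assume \eqref{eq:rho}. As $d\to\infty$,
\begin{itemize}
\item[(a)] $\dTV(\xi_d,\zeta_d)\to0$ if $\rho>\rho_c$,
\item[(b)] $\dTV(\xi_d,\zeta_d)\to1$ if $\rho<\rho_c$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
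Let $\tau>\tau_+$. Then $\rho_c<\radj$. For $\rho_c<\rho<\radj$ the graph has exponentially many pairs of adjacent edges with probability tending to one, and yet $\dTV(\xi_d,\zeta_d)\to0$. For some of these parameters, such as $\tau=5$ and $\rho=3.8$, it even has vertices of exponentially large degree with probability tending to one.
\end{corollary}

\begin{remark}
Each expression for $\rho_c$ comes from a feature that gives the graph away. The crossover values $3.94$ and $4.60$ below are numerical and play no role in the proofs.
\begin{center}
\begin{tabular}{lll}
range of $\delta$&$\rho_c$&first visible feature\\\hline
$0$ to $1.053$&$\radj$&an excess of close pairs\\
$1.053$ to $\sqrt2+\sqrt6$&$\rhub=\frac12\big(1+\tau+\sqrt{6\tau-\tau^2-1}\big)$&a vertex of large degree\\
$\sqrt2+\sqrt6$ to $3.94$&$\rhub=\frac12\big(2+\tau+\sqrt{3\tau(4-\tau)}\big)$&a degree above the Poisson noise\\
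$3.94$ to $4.60$&$\rcor$&a weak pair correlation\\
$4.60$ to $\infty$&$\rpar$&a parallelogram
\end{tabular}
\end{center}
As $\delta\to\infty$, the critical value $4\tau/\rho_c^2$ of $M^{2/d}$ is asymptotic to $3\sqrt3\,\delta/16$, whereas Theorem \ref{thm:DST} stops at $4\tau/\radj^2\sim(\delta/4)^{2/3}$. We make no claim about $\rho=\rho_c$ or about distance parameters that vary with $d$.
\end{remark}

\begin{remark}
Weighted $L^2$-norms were used to improve total variation bounds for sums of independent terms by Barbour \cite{Bar88} and Roos \cite{Roos}. Lemma \ref{lem:smooth} is a version of the smoothness inequalities in \cite{Roos}. Iterated expansions in Stein's method appear in \cite{Bar87} and, along chains of dependency neighbourhoods, in \cite{RR}. What we add to these ideas is an expansion that tolerates exponentially large degrees, and the construction of the smoothing Poisson process inside $\xi_d$. Our question is complementary to the detection problem of \cite{BDER,DMSWX}, where the graph is observed and all positions are hidden.
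\end{remark}

Section \ref{sec:prelim} collects the tools, and Section \ref{sec:int} estimates the integrals from which the thresholds arise. The expansion over trees is carried out in Section \ref{sec:gen}. Sections \ref{sec:a} and \ref{sec:b} prove the two parts of Theorem \ref{thm:main} and the corollary.

\section{Preliminaries}\label{sec:prelim}

We write $\BB^d_t(x)$ for the closed ball of radius $t$ around $x$, and ``whp'' for ``with probability tending to one''. For a sequence $a_d\ge0$ and a constant $c$ we write
\[
a_d\preceq c\ \text{ if }\limsup a_d^{2/d}\le c,\qquad a_d\succeq c\ \text{ if }\liminf a_d^{2/d}\ge c,
\]
and $a_d\doteq c$ if both hold. For instance, $\mu(\BB^d_{\sqrt u}(0))\doteq u/\rho$. We call $a_d$ \emph{exponentially small} if $a_d\preceq c$ for some $c<1$. Constants $C$ do not depend on $d$. We often use
\[
q:=2^d\lambda_d/\nu\doteq\rho/\tau .
\]

\subsection{Poisson point processes}

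For a function $F$ of configurations let $D_mF(\chi):=F(\chi+\delta_m)-F(\chi)$, and let $D^k_{\mathbf m}:=D_{m_1}\cdots D_{m_k}$. We use the multivariate Mecke formula \cite[Theorem 4.4]{LP}. We also use the perturbation formula \cite[Chapter 19]{LP}: if $F$ is bounded and $\Pi$ is a Poisson process with integrable intensity function $f$, then
\begin{equation}\label{eq:pert}
\E F(\chi+\Pi)=\sum_{k\ge0}\frac1{k!}\int D^k_{\mathbf m}F(\chi)\,f^{\otimes k}(\mathbf m)\,\dd\mathbf m .
\end{equation}
For a positive integrable function $b$ on a set $W\subset\RR^d$ and $g:W^k\to\RR$, put $\norm g_b^2:=\int g^2/b^{\otimes k}\,\dd\mathbf m$.

\begin{lemma}\label{lem:smooth}
Let $\chi$ be the sum of a point process and an independent Poisson process with intensity function $b$. For bounded $F$,
\[
\Big|\int g(\mathbf m)\,\E D^k_{\mathbf m}F(\chi)\,\dd\mathbf m\Big|\le\sqrt{k!}\,\norm F_\infty\norm g_b .
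\]
\end{lemma}

\begin{proof}
Condition on the first summand. The Fock space isometry \cite[Chapter 18]{LP} states that $\sum_k\frac1{k!}\int(\E D^k_{\mathbf m}F)^2b^{\otimes k}\,\dd\mathbf m=\E F^2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

For Poisson processes $\Pi,\Pi'$ with intensity functions $f\ge f'$, the obvious coupling and the formula for the Hellinger distance give
\begin{equation}\label{eq:PP}
\dTV(\Pi,\Pi')\le\min\Big\{\int(f-f')\,\dd m,\ \norm{f-f'}_f\Big\}.
\end{equation}
We also need the Palm coupling bound of \cite{BB}, in the form of \cite[Theorem 3.1]{BSY}. Let $\Xi$ be a point process with finite intensity measure $\mathbf L$ on a locally compact second countable Hausdorff space. Suppose that copies $\Xi^z$ of $\Xi$ are measurably coupled with its reduced Palm versions $\tilde\Xi^z$. If $\Pi$ is Poisson with intensity measure $\mathbf L$, then
\begin{equation}\label{eq:palm}
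\dTV(\Xi,\Pi)\le2\int\E\,\#(\Xi^z\triangle\tilde\Xi^z)\,\mathbf L(\dd z).
\end{equation}

\subsection{Gram matrices}

Fix $k$. By the Wishart formula, the image of $\mu^k$ under the Gram map $(x_1,\dots,x_k)\mapsto(\langle x_i,x_j\rangle)_{i,j}$ has the density
\begin{equation}\label{eq:wishart}
d^{O(1)}(\kappa_d\lambda_d)^k(\det\Sigma)^{(d-k-1)/2}
\end{equation}
on the positive definite matrices $\Sigma$, where the first factor does not depend on $\Sigma$. We write $\Sigma_I$ for principal submatrices. The determinant inequalities used below can be found in \cite[Section 7.8]{HJ}. The next lemma is the usual second moment argument for small subgraphs.

\begin{lemma}\label{lem:exist}
Let $\Sigma$ be a positive definite $k\times k$ matrix with $\det\Sigma_I>\rho^{|I|}$ for all $I\ne\emptyset$. Let $O$ be a neighbourhood of $\Sigma$ and $0<c<\rho^{-k}\det\Sigma$. Then whp at least $c^{d/2}$ tuples in $\eta^k_{\ne}$ have their Gram matrix in $O$.
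\end{lemma}

\begin{proof}
We may shrink $O$. The number $N$ of such tuples satisfies $\E N\succeq\rho^{-k}\det\Sigma$ by \eqref{eq:wishart}. By Mecke's formula, $\operatorname{Var}N$ is the expected number of pairs of such tuples that overlap. Suppose that two tuples with Gram matrices $\Sigma',\Sigma''\in O$ share the points indexed by $I$ in the first. By Koteljanskii's inequality, their union has Gram determinant at most $\det\Sigma'\det\Sigma''/\det\Sigma'_I$. For small $O$ this is bounded by a constant strictly below $\rho^{-|I|}(\det\Sigma)^2$. So \eqref{eq:wishart}, applied to $2k-|I|$ points, gives $\operatorname{Var}N=o((\E N)^2)$.
\end{proof}

\subsection{The function $H$}

Minimising a quadratic polynomial shows that
\begin{equation}\label{eq:Hmin}
H(u)=4\Big(\min_{0\le t\le1}\big[t+(1-t)\tau-t(1-t)u\big]\Big)_+ .
\end{equation}
The minimiser is the point of $[0,1]$ closest to $(u+\tau-1)/(2u)$, so it is at least $1/2$ if $\tau\ge1$. The function $H$ is continuous and non-increasing, and thus has a unique fixed point $u_*$.

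\begin{lemma}\label{lem:H}
\begin{itemize}
\item[(a)] $uH(u)\le4\tau$, and $uH(u)$ is strictly increasing on $[0,1+\tau]$.
\item[(b)] $uH(u)^2$ has a unique maximiser $u_\circ\in(|\tau-1|,1+\tau)$ and is non-increasing beyond it. We have $H(u_\circ)\ge u_\circ$ if and only if $\tau_-\le\tau\le\tau_+$.
\item[(c)] $\rhub\le u_*\le\radj$, and $\rhub=u_*$ if $\tau\le2+\sqrt3$. In particular $\rho_c\ge\rhub$ for all $\tau$.
\item[(d)] If $\tau\ge3.6$, as is the case for $\tau>\tau_+$, then
\[
4-2/\tau\le\rcor\le4-1.8/\tau<\min\{4,\tau\},\qquad 3<\rpar\le(38\tau)^{1/4},
\]
and the maximum defining $\rcor$ is attained at some $s\in(0,1/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\ge|\tau-1|$ we have $uH(u)=(4\tau-(u-1-\tau)^2)_+$, which gives (a).

Where $u>|\tau-1|$ and $H>0$, the derivative of $uH^2$ has the sign of the decreasing function $2+2\tau-3u+(\tau-1)^2/u$. Its zero $u_\circ$ lies in the stated interval and satisfies $H(u_\circ)=2u_\circ-2(\tau-1)^2/u_\circ$. So $H(u_\circ)\ge u_\circ$ means $u_\circ\ge\sqrt2|\tau-1|$, which is equivalent to $5|\tau-1|\le2\sqrt2(1+\tau)$. This proves (b).

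For (c), note that $u_*H(u_*)^2=u_*^3$, and that $H(\tau)\ge\tau$ exactly if $\tau\le2+\sqrt3$.

For the lower bounds in (d) take $s=1/2$ and $s=2/3$, respectively. With $s=1/2-y$,
\[
8\sqrt{s(1-s)}(\tau-s)\le(4-8y^2)(\tau-\tfrac12+y)\le4\tau-2+4y-20.8y^2\le4\tau-1.8,
\]
and the left side has a negative derivative in $s$ on $[1/2,1)$. Finally, $s^2(1-s)\le4/27$ gives the upper bound for $\rpar$.
\end{proof}

\section{Bounds for the parameter integrals}\label{sec:int}

Vertices close to the origin are unlikely to occur, but they can dominate expectations. We therefore introduce parameters $0\le r<\rho$ and $0\le a_0<\min\{1,\rho^2/(4\tau)\}$, put $W:=\{m:a_0\le\norm m^2\le1\}$, and work with the kernel
\[
h(x,y):=\1\Big\{\norm{x-y}\le\delta,\ \frac{x+y}2\in W,\ \norm x^2\ge r,\ \norm y^2\ge r\Big\}.
\]
We write $x\sim y$ if $h(x,y)=1$. The original graph corresponds to $r=a_0=0$. Let $\xi'$ be the midpoint process for $h$, let $\nu'\le\nu$ be its intensity function, and let $\zeta'$ be Poisson with intensity function $\nu'$. The midpoints of the edges at $x$ have the intensity function
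\[
f_x(m):=2^d\lambda_d\,h(x,2m-x),\qquad\text{with}\qquad\int f_x(m)\,\dd m=A(x).
\]
It vanishes outside the lens $L(x):=\BB^d\cap\BB^d_{\sqrt\tau}(x)$.

\begin{lemma}\label{lem:A}
We have $A(x)\le\kappa_d\lambda_dH(\norm x^2)^{d/2}$. Hence, for $\alpha>0$ and intervals $I$,
\begin{equation}\label{eq:Aint}
\int_{\norm x^2\in I}A^\alpha\,\dd\mu\preceq\rho^{-1-\alpha}\sup_{u\in I}uH(u)^\alpha .
\end{equation}
In the original graph, $A(x)$ is non-increasing in $\norm x$, and $A(x)\doteq H(u)/\rho$ if $\norm x^2=u$.
\end{lemma}

\begin{proof}
By \eqref{eq:Hmin} and the identity
\begin{equation}\label{eq:convex}
\norm{m-(1-t)x}^2=t\norm m^2+(1-t)\norm{m-x}^2-t(1-t)\norm x^2,
\end{equation}
$L(x)$ lies in a ball of squared radius $H(\norm x^2)/4$. Polar coordinates give \eqref{eq:Aint}. In the original graph $A(x)=2^d\mu(L(x))$, and this decreases as the two balls move apart. If $H(u)>0$, the convex set $L(x)$ contains a $(d-1)$-dimensional disc of squared radius $H(u)/4$ orthogonal to $x$. It also contains a segment parallel to $x$ whose positive length does not depend on $d$. This gives the lower bound.
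\end{proof}

\begin{lemma}\label{lem:trunc}
If $\rhub\le\rho\le2\sqrt\tau$, then $\dTV(\xi_d,\xi')\to0$ and $\dTV(\zeta_d,\zeta')\to0$.
\end{lemma}

\begin{proof}
The expected number of points with $\norm m^2<a_0$ is at most $Ma_0^{d/2}\to0$ in all processes concerned, so we may assume $a_0=0$. Whp $\eta$ has no point with $\norm x^2<r$, which proves the first claim.

With $f_x$ and $A$ taken in the original graph, $\nu-\nu'\le\int_{\norm x^2<r}f_x\,\mu(\dd x)$ and $\norm{f_x}_\nu^2=qA(x)$. Since $\rho\le1+\tau$, Minkowski's inequality, \eqref{eq:Aint} and Lemma \ref{lem:H}(a) yield
\[
\int(\nu-\nu')\,\dd m\preceq\frac{rH(r)}{\rho^2}<\frac{H(\rho)}\rho,\qquad
\norm{\nu-\nu'}_\nu^2\preceq\frac{r^2H(r)}{\rho^2\tau}<\frac{H(\rho)}\tau .
\]
As $\rho\ge\rhub$, one of the two right-hand sides is at most $1$. Now use \eqref{eq:PP}.
\end{proof}

\begin{lemma}\label{lem:walk}
There is a sequence $\theta\doteq4\tau/((1+\tau)\rho)$ such that, for all $x$ and $j\ge1$,
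\[
\mu^j\{(y_1,\dots,y_j):x\sim y_1\sim\dots\sim y_j,\ \norm{y_j}\le\norm x\}\le\theta^j .
\]
The $\mu^{j+1}$-measure of all walks with $j$ steps is at most $C^d\theta^j$, with $C$ independent of $j$.
\end{lemma}

\begin{proof}
Put $H_1:=4\tau/(1+\tau)$, $c:=(1-\tau)/(1+\tau)$ and $\varphi(x):=\exp(-d\norm x^2/(4+4\tau))$. If $x\sim y$, write $x=m+v$ and $y=m-v$ with $\norm m^2\le1$ and $\norm v^2\le\tau$. Then
\[
\frac{\norm{y-cx}^2}{H_1}=\frac{\norm{\tau m-v}^2}{\tau(1+\tau)}\le1-\frac{2\langle m,v\rangle}{1+\tau}=1+\frac{\norm y^2-\norm x^2}{2(1+\tau)} .
\]
Thus $h(x,y)\varphi(y)\le\varphi(x)\exp\big(\frac d2(1-\norm{y-cx}^2/H_1)\big)$, and so
\[
\int h(x,y)\varphi(y)\,\mu(\dd y)\le\theta\varphi(x),\qquad\theta:=\lambda_d(2\pi eH_1/d)^{d/2}\doteq H_1/\rho .
\]
Iterate this inequality. The first claim follows because $\varphi$ is radially decreasing. The second follows because all endpoints of edges have norm at most $1+\sqrt\tau$.
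\end{proof}

We now fix the weight
\[
w(m):=\nu\exp\big(-\tfrac d4(1-\norm m^2)\big),\qquad m\in W .
\]
For a tree $T$ with $k$ labelled edges, map the measure $\prod_{uv\in T}h(x_u,x_v)\,\mu^{k+1}(\dd\mathbf x)$ to the $k$ edge midpoints, and let $c_T$ be the Lebesgue density of the image. For the tree with two edges this is $c_\wedge(m,m')=\int f_x(m)f_x(m')\,\mu(\dd x)$. Put
\[
\varepsilon:=\sup_x\norm{f_x}_w^2,\qquad\Gamma:=\norm{c_\wedge}_w^2,\qquad
Z_n:=\mu^n\{x_1\sim x_2\sim\dots\sim x_n\sim x_1\}.
\]

\begin{lemma}\label{lem:main}
Let $\tau\ge1$ and $r>0$. Then
\begin{itemize}
\item[(a)] $\varepsilon\preceq H(r)/\tau$,
\item[(b)] $\Gamma\preceq\rcor^2/\rho^2$,
\item[(c)] $\norm{c_T}_w^2\le\varepsilon^{k-2}\Gamma$ for every tree $T$ with $k\ge2$ edges,
\item[(d)] $Z_3\preceq16/\rho^3$, $Z_4\preceq\rpar^4/\rho^4$, and $Z_n\le Z_4^{n/4}$ for $n\ge4$.
\end{itemize}
\end{lemma}

\begin{proof}
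(a) Let $\norm x^2\ge r$, and use \eqref{eq:convex} with the minimiser $t\ge1/2$ of \eqref{eq:Hmin} for $u=r$. For $a\le1$, the part of $L(x)$ where $\norm m^2\le a$ is empty or lies in a ball of squared radius
\[
\tfrac14H(r)-\tfrac12(1-a)\le\tfrac14H(r)e^{-(1-a)/2}.
\]
Splitting the range of $\norm m^2$ into $d$ equal intervals gives $\norm{f_x}_w^2\le Cd\,q\kappa_d\lambda_dH(r)^{d/2}$.

(b) Expanding the square,
\begin{equation}\label{eq:Gamma}
\Gamma=4^dq^2\int e^{d(1-a)/2}\,\mu^4(\dd(m,m',x,x')),\qquad a:=\tfrac12(\norm m^2+\norm{m'}^2),
\end{equation}
where the integral is over the set on which $f_x(m)f_x(m')f_{x'}(m)f_{x'}(m')>0$. Put $\bar m:=(m+m')/2$ and $s:=\norm{m-\bar m}^2$. On this set $\norm{\bar m}^2=a-s$, and $\norm{x-\bar m}^2$ and $\norm{x'-\bar m}^2$ are at most $\tau-s$. By Hadamard's inequality, the Gram determinant of $(m,m',x,x')$ is at most $4s(a-s)(\tau-s)^2$. Also $(a-s)e^{1-a}\le(1-s)ae^{1-a}\le1-s$. Hence \eqref{eq:wishart} gives
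\[
\Gamma\preceq16\,\frac{\rho^2}{\tau^2}\,\max_s\frac{4s(1-s)(\tau-s)^2}{\rho^4}=\frac{\rcor^2}{\rho^2}.
\]

(c) Let $T'$ arise from $T$ by deleting a leaf. Disintegrating over the position $x$ of the neighbour of that leaf gives $c_T(\mathbf m,\cdot)=\int f_x\,\pi_{\mathbf m}(\dd x)$, where $\pi_{\mathbf m}$ has total mass $c_{T'}(\mathbf m)$. By Minkowski's inequality, $\norm{c_T}_w^2\le\varepsilon\norm{c_{T'}}_w^2$. Now use induction.

(d) Passing from the vertices of a triangle to its midpoints gives $Z_3\le4^d(\kappa_d\lambda_d)^3$. For four points substitute
\begin{equation}\label{eq:four}
\begin{aligned}
x_1&=z_0+z_1+z_2+z_3,&x_2&=z_0-z_1+z_2-z_3,\\
x_3&=z_0+z_1-z_2-z_3,&x_4&=z_0-z_1-z_2+z_3 .
\end{aligned}
\end{equation}
The edges of the cycle have the midpoints $z_0\pm z_2$, $z_0\pm z_3$ and the half-differences $z_1\pm z_2$, $z_1\pm z_3$. With $s:=\max\{\norm{z_2}^2,\norm{z_3}^2\}$ we get $\norm{z_0}^2\le1-s$ and $\norm{z_1}^2\le\tau-s$. The Gram determinant of the $x_i$ is $256$ times that of the $z_i$, hence at most $256s^2(1-s)(\tau-s)\le\rpar^4$. Apply \eqref{eq:wishart}. The last claim holds because $Z_n$ is the trace of the $n$-th power of the self-adjoint Hilbert--Schmidt operator on $L^2(\mu)$ with kernel $h$.
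\end{proof}

\section{A general criterion for midpoint processes}\label{sec:gen}

For $p\in[0,1]$ form $\chi_p$ by keeping each point of $\xi'$ independently with probability $p$ and adding an independent Poisson process with intensity function $(1-p)\nu'$. Then $\chi_0$ has the law of $\zeta'$, and $\chi_1=\xi'$. For a deterministic point $x$ and $s\in[0,1]$, let $\sigma_x^s$ consist of the midpoints $(x+y)/2$ with $y\in\eta$ and $y\sim x$, each kept with probability $s$. All these processes use the same $\eta$ and independent thinnings.

We say that the \emph{smoothing condition} holds if, for all fixed $j,k\ge0$,
\begin{equation}\label{eq:S}
\Big|\int g(\mathbf m)\,\E D^k_{\mathbf m}F\Big(\chi_p+\sum_{i=1}^j\sigma_{x_i}^{s_i}\Big)\dd\mathbf m\Big|\le e^{o(d)}\norm F_\infty\norm g_w,
\end{equation}
uniformly in $F$, $g$, $p$ and the $x_i,s_i$.

\begin{proposition}\label{prop:tree}
Let $\tau\ge1$ and $r>0$. Suppose that $\theta,\varepsilon,\Gamma,Z_3,Z_4$ are exponentially small and that the smoothing condition holds. Then $\dTV(\xi',\zeta')\to0$.
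\end{proposition}

\begin{proof}
Let $|F|\le1$. Differentiating the thinning, and using Mecke's formula and \eqref{eq:pert}, we obtain
\begin{equation}\label{eq:der}
\begin{split}
\frac{\dd}{\dd p}\E F(\chi_p)={}&\int_{\norm x<\norm y}h(x,y)\,\E D_{(x+y)/2}F(\chi_p+\sigma_x^p+\sigma_y^p)\,\mu^2(\dd(x,y))\\
&-\int\E D_mF(\chi_p)\,\nu'(m)\,\dd m .
\end{split}
\end{equation}
It suffices to show that this tends to zero uniformly in $p$ and $F$.

\emph{Step 1: the terms.} Let $T$ be a tree with $k\ge1$ edges, and let $\pi=(v_0,\dots,v_j)$ be a path in $T$. The path may be a single vertex or empty. A \emph{term of type $(T,\pi)$} is an integral
\[
\int\omega(\mathbf x)\,\E D^k_{\mathbf m(\mathbf x)}F\Big(\chi_p+\sum_{v\in\pi}\sigma_{x_v}^{s_v}\Big)\mu^{k+1}(\dd\mathbf x).
\]
Here $\mathbf m(\mathbf x)$ lists the edge midpoints, $s_v\in[0,1]$, and $0\le\omega\le\prod_{uv\in T}h(x_u,x_v)$. If $\pi\ne\emptyset$, we require that $\omega$ vanishes unless
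\begin{equation}\label{eq:low}
\norm{x_{v_0}}\le\norm{x_v}\qquad\text{for all }v\in\pi .
\end{equation}
The first integral in \eqref{eq:der} is a term in which $T=\pi$ is a single edge.

\emph{Step 2: the expansion.} Take a term with $\pi\ne\emptyset$. Abbreviate $x_i:=x_{v_i}$, $s_i:=s_{v_i}$, $G:=D^k_{\mathbf m(\mathbf x)}F$ and $\psi:=\chi_p+\sum_{i<j}\sigma_{x_i}^{s_i}$. Differentiation in the last thinning parameter and Mecke's formula give
\begin{equation}\label{eq:step}
\E G(\psi+\sigma_{x_j}^{s_j})=\E G(\psi)+\int_0^{s_j}\!\!\int h(x_j,z)\,\E D_{(x_j+z)/2}G(\psi+\sigma_{x_j}^s+\sigma_z^p+\upsilon_z)\,\mu(\dd z)\,\dd s .
\end{equation}
Here $\sigma_z^p+\upsilon_z$ is what $\psi$ gains when $z$ is added to $\eta$. That is, for each $i<j$ with $z\sim x_i$, the process $\upsilon_z$ contains $(z+x_i)/2$ with probability $s_i$, independently of everything else.

We split the right side of \eqref{eq:step} into three parts.
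\begin{itemize}
\item The summand $\E G(\psi)$ gives a term with the same tree and with $v_j$ removed from $\pi$.
\item If $z\not\sim x_i$ for all $i<j$, then $\upsilon_z=0$. For each $s$ these $z$ give two terms, in which both $T$ and $\pi$ are extended by $z$. In the first, $\norm z\ge\norm{x_0}$. In the second, $\norm z<\norm{x_0}$, and we reverse the extended path. So \eqref{eq:low} is preserved.
\item The remaining $z$ close a cycle. We call their contribution a \emph{cycle error} and do not expand it further.
\end{itemize}
Fix an integer $K\ge2$ and repeat this step until every term has an empty path or $K$ edges. Each step enlarges the tree or shortens the path, so the number of steps depends only on $K$. The integrations in $s$ have mass at most one, and all bounds below are uniform in the thinning parameters.

\emph{Step 3: terms with an empty path.} Exactly one of these has a single edge, and it cancels the second integral in \eqref{eq:der}. The others have the form $\int g\,\E D^kF(\chi_p)\,\dd\mathbf m$ with $k\ge2$ and $0\le g\le c_T$. By \eqref{eq:S} and Lemma \ref{lem:main}(c), their absolute value is at most $e^{o(d)}\Gamma^{1/2}$, which tends to zero.

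\emph{Step 4: terms with $K$ edges and $\pi=(v_0,\dots,v_j)$.} Fix $x_0,\dots,x_j$. The other $n=K-j$ vertices are determined by the midpoints of the $n$ edges outside $\pi$, which we take as new variables. Their density $g$ is at most a product of $n$ factors $f_x(m)$, where $x$ is the endpoint closer to $\pi$ of the edge with midpoint $m$. Integrating from the leaves inwards gives $\norm g_w^2\le\varepsilon^n$.

Apply \eqref{eq:S} with $F$ replaced by its $j$-fold difference at the fixed midpoints of $\pi$. It bounds the integral over the $n$ new variables by $e^{o(d)}\varepsilon^{n/2}$. By Lemma \ref{lem:walk}, the whole term is bounded by
\[
e^{o(d)}C^d\theta^j\varepsilon^{(K-j)/2}\le e^{o(d)}C^d\max\{\theta,\varepsilon^{1/2}\}^K .
\]
This also holds for $j=0$, because $\norm{x_0}\le1+\sqrt\tau$. Since $C$ does not depend on $K$, the bound tends to zero once $K$ is large enough.

\emph{Step 5: cycle errors.} Fix $x_0,\dots,x_j$ and $z$, and condition on $\upsilon_z$. As in Step 4, the integral over the other vertices is at most $e^{o(d)}$. For some $i<j$, the points $x_i,\dots,x_j,z$ form a cycle. By \eqref{eq:low}, the walk $x_i,x_{i-1},\dots,x_0$ ends at a point of norm at most $\norm{x_i}$. Lemma \ref{lem:walk} therefore bounds the error by $e^{o(d)}\sum_{i<j}\theta^iZ_{j-i+2}$. This tends to zero by Lemma \ref{lem:main}(d).
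\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{sec:a}

If $\rho>2\sqrt\tau$, then $M\to0$ and both processes are empty whp. So let $\rho_c<\rho\le2\sqrt\tau$, and fix $r\in(\rho_c,\rho)$. By Lemma \ref{lem:trunc} it is enough to show that $\dTV(\xi',\zeta')\to0$.

Suppose first that $\tau\le\tau_+$, and take $a_0=0$. Then $\sup_{u\ge r}uH(u)^2\le\rho_c^3$. For $\tau<\tau_-$ this is the definition of $\radj$. For $\tau_-\le\tau\le\tau_+$ it holds because $u_\circ\le u_*=\rho_c$ by Lemma \ref{lem:H}. Theorem \ref{thm:DST} and \eqref{eq:Aint} finish this case.

From now on let $\tau>\tau_+$. By Lemma \ref{lem:H}(d), $r>4-2/\tau$, and this exceeds both $3.44$ and $4\tau/(1+\tau)$. We may thus take
\[
a_0:=2.9/\tau .
\]
By Lemmas \ref{lem:walk} and \ref{lem:main}, the quantities $\theta,\Gamma,Z_3,Z_4$ are exponentially small. From $r>\rhub$ (and $r>3$ if $\tau=4$) we get
\begin{equation}\label{eq:Hr}
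H(r)<\max\{r,\tau\}.
\end{equation}
The function $R(a):=\tau-(1-a)^2/(4a)$ increases on $[a_0,1]$, where it satisfies
\begin{equation}\label{eq:R}
R(a)\ge\tau\Big(1-\frac{1-a}{11.6}\Big)\ge\tau e^{-(1-a)/2}.
\end{equation}
Put $R_0:=R(a_0)=\tau-(\tau-2.9)^2/(11.6\,\tau)$. As a function of $\tau$, it exceeds $3.58$ at $\tau=3.6$ and has a derivative larger than $0.91$. Comparing values at $3.6$ and derivatives, we find
\begin{equation}\label{eq:R0}
R_0>3.44+\frac{\tau-3.6}2,\qquad R_0>\frac\tau{1.1},\qquad R_0^3>\frac{16\tau^2}{1+\tau}.
\end{equation}
The source of the smoothing Poisson process depends on whether $\rho<R_0$.

\subsection{The case $\rho<R_0$}

Here $r<\tau$, so $\varepsilon$ is exponentially small by \eqref{eq:Hr} and Lemma \ref{lem:main}(a). In view of Proposition \ref{prop:tree}, the following lemma settles this case.

\begin{lemma}
The smoothing condition holds if $\rho<R_0$.
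\end{lemma}

\begin{proof}
Call $y\in\RR^d$ \emph{outer} if $\norm y^2>1+\tau$, and \emph{inner} otherwise. Since $x\sim y$ implies $\norm x^2+\norm y^2\le2+2\tau$, no two outer points are adjacent.

Fix $x_1,\dots,x_j$. Let $U$ be the set of outer $y\in\RR^d$ that have exactly one neighbour in $\eta$ and none among the $x_i$. It is determined by the inner points of $\eta$. Condition on $\eta$ outside $U$ and on all thinning decisions that do not involve $U$. Then $\chi_p+\sum_i\sigma_{x_i}^{s_i}$ is the sum of a fixed configuration and a Poisson process with intensity function
\[
\Lambda(m):=(1-p)\nu'(m)+p\sum_{x\in\eta}f_x(m)\1\{2m-x\in U\}.
\]
We claim that there are numbers $\beta_d\le1$ with $\beta_d\doteq1$ such that, uniformly in $m\in W$, $p$ and the $x_i$,
\begin{equation}\label{eq:claim}
\PP\big(\Lambda(m)<\beta_dw(m)\big)\le M^{-2}e^{-d}\qquad\text{for large }d.
\end{equation}
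Note that $M\to\infty$, because $\rho^2<R_0\rho\le\ 2\sqrt\tau\,R_0$ is not needed here: we only use that $M$ and $1/M$ are at most $C^d$, and that $M\succeq1$ since $\rho\le2\sqrt\tau$. Given \eqref{eq:claim}, replacing $\Lambda$ by $\max\{\Lambda,\beta_dw\}$ changes the law of the process by at most $M^{-1}e^{-d}$ in total variation. As $\int|g|\,\dd\mathbf m\le M^{k/2}\norm g_w$, we shall in fact prove \eqref{eq:claim} with the stronger right-hand side $e^{-Bd}$, for every constant $B$. The replacement then changes the left side of \eqref{eq:S} by at most
\[
2^{k+1}M^{1+k/2}e^{-Bd}\norm F_\infty\norm g_w=o(1)\norm F_\infty\norm g_w
\]
for large $B$. The new process has an independent Poisson summand with intensity function $\beta_dw$, so Lemma \ref{lem:smooth} gives \eqref{eq:S}.

To prove the claim in this stronger form, let $a:=\norm m^2$. Let $P$ be the set of points $x=m-v$ with
\[
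\frac1d\le\frac{\langle v,m\rangle}{\sqrt a}-\frac{1-a}{2\sqrt a}\le\frac2d,\qquad\tau-\frac{\sqrt{a_0}}d\le\norm v^2\le\tau .
\]
The component of $v$ orthogonal to $m$ has squared norm $R(a)+O(1/d)$. Slicing orthogonally to $m$ gives, uniformly in $m$,
\[
n:=\mu(P)=e^{o(d)}(R(a)/\rho)^{d/2},
\]
and this grows exponentially. For $x\in P$, the point $2m-x=m+v$ lies in the shell
\[
S:=\{y:1+\tau<\norm y^2\le1+\tau+4/d\},
\]
and $\norm x^2\ge R(a)-O(1/d)>r$. So $x$ and $2m-x$ are adjacent, and $x$ is the inner endpoint. Hence $\nu'(m)\ge2^d\lambda_dn=\nu qn$. By \eqref{eq:R} we can choose $\beta_d\le1$ with $\beta_d\doteq1$ and $\nu qn\ge4\beta_dw(m)$ for all $m\in W$. It remains to show that, with probability at least $1-e^{-Bd}$, there are at least $n/4$ points $x\in\eta\cap P$ with $2m-x\in U$.

If $y\in S$ and $y\sim z$, then $\norm z^2>3.44$ and
\[
\norm{y+z/2}^2=\tfrac12\norm y^2+\tfrac12\norm{y+z}^2-\tfrac14\norm z^2\le3.44+\frac{\tau-3.6}2+\frac2d .
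\]
Put $\Delta:=\sup_z\mu\{y\in S:y\sim z\}$. By \eqref{eq:R0}, $\Delta/n$ is exponentially small. The set of $x\in P$ for which $2m-x$ is adjacent to none of the $x_i$ has measure at least $n-j\Delta$. So it contains at least $n/2$ points of $\eta$, except with doubly exponentially small probability.

Such a point has $2m-x\in U$ unless it is the first entry of a pair counted by
\[
Y:=\#\{(x,z)\in\eta^2_{\ne}:x\in P,\ z\sim2m-x\}.
\]
For given $z$, the admissible $x$ have measure at most $\Delta$. For given $x$, the admissible $z$ have measure at most $\theta$ by Lemma \ref{lem:walk}, since all neighbours of an outer point are inner. Expand $\E Y^\ell$ by Mecke's formula according to the coincidences among $\ell$ pairs. A pair contributes a factor of at most $n\theta$, $\Delta+\theta$ or $1$ if it contains two, one or no points that are absent from the earlier pairs. Hence
\[
\PP(Y>n/4)\le C_\ell\Big(\theta+\frac{\Delta+\theta+1}n\Big)^\ell .
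\]
The bracket is exponentially small and $\ell$ is arbitrary, which proves the claim.
\end{proof}

\subsection{The case $\rho\ge R_0$}

Now $\theta M\doteq16\tau^2/((1+\tau)\rho^3)$, so $\theta M\to0$ by \eqref{eq:R0}. We use this to replace $\xi'$ by a Poisson cluster process.

Let $N^+(x):=\{y:y\sim x,\ \norm y>\norm x\}$. The \emph{star} at $x\in\eta$ is the pair $(x,\eta\cap N^+(x))$, provided that the second entry is not empty. Every edge belongs to exactly one star. Ordering the leaves by their norm, we view the stars as a point process $\Xi$ on a countable disjoint union of Euclidean spaces.

The reduced Palm version of $\Xi$ at $(x,S)$ consists of the other stars of the configuration in which $x$ is added and $S':=\eta\cap N^+(x)$ is replaced by $S$. A star can be affected only in two ways. Its centre may be a neighbour of $x$ of smaller norm. Or it contains, before or after the change, an edge that meets $S\cup S'$ and avoids $x$. Integrate over $S$, which follows the law of $S'$ restricted to non-empty configurations. By \eqref{eq:palm} and Lemma \ref{lem:walk}, the distance of $\Xi$ from the Poisson process with the same intensity measure is at most
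\[
C\int\Big(\theta A(x)+\int_{N^+(x)}A\,\dd\mu\Big)\mu(\dd x)\le2C\theta\int A\,\dd\mu\le4C\theta M\longrightarrow0 .
\]

Put $f_x^+(m):=f_x(m)\1\{\norm{2m-x}>\norm x\}$, so that $\nu'=\int f_x^+\,\mu(\dd x)$. Attach to each point $x$ of a Poisson process with intensity measure $p\mu$ an independent Poisson cluster with intensity function $f_x^+$. Let $\hat\chi_p$ be the union of these clusters and an independent Poisson process with intensity function $(1-p)\nu'$. We have just shown that $\dTV(\xi',\hat\chi_1)\to0$, and $\hat\chi_0$ has the law of $\zeta'$. For $|F|\le1$, formula \eqref{eq:pert} gives
\begin{equation}\label{eq:cox}
\frac{\dd}{\dd p}\E F(\hat\chi_p)=\sum_{k\ge2}\frac1{k!}\int g_k(\mathbf m)\,\E D^k_{\mathbf m}F(\hat\chi_p)\,\dd\mathbf m,\qquad g_k:=\int(f_x^+)^{\otimes k}\,\mu(\dd x).
\end{equation}
Note that $g_k\le c_T$ for the star $T$ with $k$ edges.

The clusters of size one and the added Poisson process together form an independent Poisson summand of $\hat\chi_p$. Its intensity at $m\in W$ is at least $\int f_x^+(m)e^{-A(x)}\mu(\dd x)$. Restrict this integral to the points $x=m-v$ with $0<\langle v,m\rangle\le1/d$ and $\tau-1/d\le\norm v^2\le\tau$. They form a set of measure $e^{o(d)}/q$. Both $x$ and $2m-x$ have squared norm at least $\tau+a_0-O(1/d)$. For large $d$ this exceeds $\max\{4.4,\tau\}$, which is larger than $2\sqrt\tau>r$. Hence $f_x^+(m)=q\nu$, and
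\[
A(x)\preceq\frac{H(4.4)}\rho\le\frac\tau{1.1\rho}<1
\]
by Lemma \ref{lem:H}(a) and \eqref{eq:R0}. So the Poisson summand has intensity at least $\beta_d\nu\ge\beta_dw$ on $W$, with $\beta_d\doteq1$.

By Lemmas \ref{lem:smooth} and \ref{lem:main}(c), and by $|D^kF|\le2^k$, the $k$-th summand in \eqref{eq:cox} is bounded by
\[
\min\Big\{\frac{\Gamma^{1/2}}{\beta_d}\Big(\frac\varepsilon{\beta_d}\Big)^{(k-2)/2},\ \frac{2^k}{k!}\int A^k\,\dd\mu\Big\}.
\]
If $H(r)<\tau$, then $\varepsilon$ is exponentially small, and the sum of the first entries tends to zero.

Otherwise \eqref{eq:Hr} gives $\tau\le H(r)<r$, so that $\tau\le4$ and $\sup A\to0$. For $u\ge r$ we have $\tau-1\le3u/4$. Therefore $-3uH'(u)\ge21u/16>H(u)$ wherever $H(u)>0$, and $uH(u)^3$ is non-increasing on $[r,\infty)$. By \eqref{eq:Aint},
\[
\int A^3\,\dd\mu\preceq rH(r)^3/\rho^4<1 .
\]
We use the first entry of the minimum for $k=2$ and the second for $k\ge3$.

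In both situations \eqref{eq:cox} tends to zero uniformly in $p$ and $F$. This proves Theorem \ref{thm:main}(a).\qed

\section{Proof of Theorem \ref{thm:main}(b) and Corollary \ref{cor:main}}\label{sec:b}

We construct four tests. Except in Lemma \ref{lem:cor}, we work with the original graph.

\begin{lemma}[Large degrees]\label{lem:hub}
If $\rho<\rhub$, then $\dTV(\xi_d,\zeta_d)\to1$.
\end{lemma}

\begin{proof}
Choose $u>\rho$ with $H(u)>\max\{u,\tau\}$, and put $B:=\BB^d_{\sqrt u}(0)$. By Lemma \ref{lem:A}, both $A(x)$ and $qA(x)$ grow exponentially, uniformly in $x\in B$. We have $\E\zeta_d(L(x))=A(x)/q$. Let
\[
\mathcal A:=\big\{\chi:|\chi(L(x))-A(x)/q|\le A(x)/4\text{ for all }x\in B\big\}.
\]
Take an $e^{-d^2}$-net of $B$ with $e^{O(d^3)}$ points. Each $L(x)$ lies between the two sets $\BB^d\cap\BB^d_{\sqrt\tau\pm e^{-d^2}}(x')$ for a net point $x'$, and their expected counts differ by $o(1)$. By Bernstein's inequality, the count of $\zeta_d$ in one of these sets deviates from its mean by more than $A(x')/8$ with probability at most $2\exp(-\min\{A(x'),qA(x')\}/C)$. A union bound gives $\zeta_d\in\mathcal A$ whp.

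Fix $n$ and let $X_1,\dots,X_n$ be independent uniform points of $B$. For $0\le j\le n$ let $\xi^{(j)}$ be the midpoint process of $\eta+\delta_{X_1}+\dots+\delta_{X_j}$. Since $\mu(B)\to\infty$, we have $\dTV(\xi^{(j)},\xi_d)\to0$. Whp each $X_j$ has more than $A(X_j)/2$ neighbours in $\eta$. In that case
\[
\xi^{(j)}(L(X_j))-\xi^{(i)}(L(X_j))>A(X_j)/2\qquad\text{for all }i<j,
\]
so at most one of the $\xi^{(j)}$ lies in $\mathcal A$. Hence $\limsup\PP(\xi_d\in\mathcal A)\le1/(n+1)$ for every $n$.
\end{proof}

\begin{lemma}\label{lem:adj}
Let $\tau\notin[\tau_-,\tau_+]$, $\rho<\radj$ and $0<c<\radj^3/\rho^3$. Whp there are at least $c^{d/2}$ ordered pairs of adjacent edges whose midpoints have squared distance at most $H(u_\circ)/2$.
\end{lemma}

\begin{proof}
Write $u:=u_\circ$ and $H:=H(u)$. By Lemma \ref{lem:H}(b), $H<u<1+\tau$. For $\norm x^2=u$, the boundaries of $\BB^d$ and $\BB^d_{\sqrt\tau}(x)$ meet in a sphere of squared radius $H/4$. Choose $m_1,m_2$ on this sphere in orthogonal directions from its centre, and put $y_i:=2m_i-x$. Then $\norm{m_1-m_2}^2=H/2$ and $\norm{y_i}^2=2+2\tau-u>u$.

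The Gram matrix of $(x,y_1,y_2)$ has determinant $uH^2=\radj^3$. Its principal minors of order two are $uH$, $uH$ and $H(2\norm{y_1}^2-H)$, all at least $uH\ge\radj^2$. Its diagonal entries are at least $u\ge\radj$. Shrink the configuration slightly, so that all distance constraints become strict, and apply Lemma \ref{lem:exist}.
\end{proof}

\begin{lemma}[Close pairs]\label{lem:close}
If $\tau<\tau_-$ and $\rhub\le\rho<\radj$, then $\dTV(\xi_d,\zeta_d)\to1$.
\end{lemma}

\begin{proof}
Keep $u$ and $H$ from the last proof. The expected number of ordered pairs in $\zeta_d$ at squared distance at most $H/2$ is at most $M^2(H/2)^{d/2}\doteq8\tau^2H/\rho^4$. By Markov's inequality and Lemma \ref{lem:adj}, it suffices to check that $\rho uH>8\tau^2$.

Since $\tau<2/7$, we have $H(5\tau/2)=4\tau$, and so $\rho\ge\rhub\ge5\tau/2$. Moreover, $uH^2\ge H(1)^2=\tau^2(4-\tau)^2$ and $H\le4\tau$. This gives $uH\ge\tau(4-\tau)^2/4>3.4\tau$, as required.
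\end{proof}

\begin{lemma}[Parallelograms]\label{lem:par}
If $\tau\ge1$ and $\rho<\rpar$, then $\dTV(\xi_d,\zeta_d)\to1$.
\end{lemma}

\begin{proof}
Let $s$ attain the maximum defining $\rpar$. In \eqref{eq:four} take orthogonal vectors $z_0,\dots,z_3$ with squared norms $1-s,\tau-s,s,s$. The $x_i$ form a cycle, and their Gram matrix $\Sigma$ has determinant $\rpar^4$. It is invariant under the Klein four-group, acting transitively on the indices. The inequalities of Hadamard, Fischer and Sz\'asz therefore give $\det\Sigma_I\ge\rpar^{|I|}$ for $|I|=1,2,3$, respectively.

After a slight shrinking, Lemma \ref{lem:exist} shows that the graph has a cycle of length four whp. Its consecutive midpoints satisfy Varignon's relation $m_1+m_3=m_2+m_4$. Almost surely, no four distinct points of $\zeta_d$ do so.
\end{proof}

\begin{lemma}[Pair correlation]\label{lem:cor}
If $\tau>\tau_+$ and $\max\{\rhub,\rpar\}\le\rho<\rcor$, then $\dTV(\xi_d,\zeta_d)\to1$.
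\end{lemma}

\begin{proof}
By Lemma \ref{lem:H}(d), $3<\rho<\min\{4,\tau\}\le2\sqrt\tau$. Hence $q\to0$ and $H(\rho)\le\tau$. Take $a_0=0$, and take $r<\rho$ so close to $\rho$ that $H(r)/\tau<(\rcor/\rho)^{1/2}$. By Lemma \ref{lem:trunc} it suffices to distinguish $\xi'$ from $\zeta'$. Lemma \ref{lem:main}(d) gives $Z_3+Z_4\le e^{o(d)}$.

Let $s<1/2$ attain the maximum defining $\rcor$. Write $\norm\cdot_2$ for $L^2$-norms with respect to powers of $\nu\,\dd m$, and put
\[
\gamma:=c_\wedge/\nu^2,\qquad g(m,m'):=\gamma(m,m')\1\{\cos\angle(m,m')>\tfrac12-s\},\qquad N:=\norm g_2^2 .
\]
Since $w\le\nu$, we have $N\le\norm\gamma_2^2\le\Gamma$.

The number $N$ is given by \eqref{eq:Gamma}, with the indicator above in place of the exponential. Choose $\bar m$, $m-\bar m$, $x-\bar m$ and $x'-\bar m$ orthogonal, with squared norms $1-s,s,\tau-s,\tau-s$. Then $\cos\angle(m,m')=1-2s$, and all vertices involved have squared norm at least $1+\tau-2s>r$. After a slight shrinking all constraints are strict, so \eqref{eq:wishart} gives $N\succeq\rcor^2/\rho^2>1$. Together with Lemma \ref{lem:main} this shows that $N$ grows exponentially and that, for large $d$,
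\begin{equation}\label{eq:N}
\Gamma\le e^{o(d)}N,\qquad\varepsilon\le N^{1/4}.
\end{equation}
From $f_x\le q\nu$ and $\int f_x\,\mu(\dd x)\le2\nu$ we also get, for large $d$,
\begin{equation}\label{eq:g}
g\le\gamma\le2q\le1,\qquad\sup_m\norm{g(m,\cdot)}_2^2\le4q\sup A\le4\varepsilon .
\end{equation}

Let $\mathfrak c_k$ be the factorial cumulant measures of $\xi'$. By Mecke's formula, the $k$-th factorial moment measure is a sum over graphs with $k$ labelled edges, and each summand factorises over components. So $\mathfrak c_k$ is the corresponding sum over connected graphs. In particular, $\mathfrak c_1$ has density $\nu'$ and $\mathfrak c_2$ has density $c_\wedge$. Our test statistic is
\[
V(\chi):=\sum_{(m,m')\in\chi^2_{\ne}}g(m,m')-2\int g\,\dd(\chi\otimes\mathfrak c_1)+\int g\,\dd\mathfrak c_1^2 .
\]
We have $\E V(\zeta')=0$ and $\operatorname{Var}V(\zeta')\le2N$, whereas $\E V(\xi')=\int g\,\dd\mathfrak c_2=N$. By Chebyshev's inequality it remains to prove that $\operatorname{Var}V(\xi')=o(N^2)$.

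Expand $V^2$ according to coincidences of points and pass to cumulants. The centring removes every term in which a variable that occurs only once forms a block by itself. With $g_{ij}:=g(m_i,m_j)$ this leaves
\begin{align*}
\operatorname{Var}V(\xi')={}&\int g_{12}g_{34}\,\dd\mathfrak c_4+4\int g_{12}g_{13}\,\dd\mathfrak c_3+2\int g^2\,\dd(\mathfrak c_2+\mathfrak c_1^2)\\
&+4\int g_{12}g_{13}\,\mathfrak c_1(\dd m_1)\,\mathfrak c_2(\dd(m_2,m_3))\\
&+2\int g_{12}g_{34}\,\mathfrak c_2(\dd(m_1,m_3))\,\mathfrak c_2(\dd(m_2,m_4)).
\end{align*}
By the Cauchy--Schwarz inequality, Lemma \ref{lem:main}(c) and \eqref{eq:g}, a tree contributes at most $\varepsilon N\Gamma^{1/2}$ to the first integral and at most $2\varepsilon(N\Gamma)^{1/2}$ to the second. The other connected graphs are the triangle, the triangle with a pendant edge and the four-cycle. By \eqref{eq:g} they contribute at most $C(Z_3+\varepsilon Z_3+Z_4)$. The third integral is at most $2N$, and the fourth is at most $N\Gamma^{1/2}$. By \eqref{eq:N}, all these quantities are at most $e^{o(d)}N^{7/4}$.

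The last integral is at most $\norm G_{\mathrm{op}}^2\Gamma$, where $G$ is the operator with kernel $g$ on $L^2(\nu\,\dd m)$. This kernel is symmetric, non-negative and rotation invariant. So $\norm G_{\mathrm{op}}$ is an eigenvalue with a non-negative eigenfunction $\phi$, and by averaging over rotations we may take $\phi$ radial. With $\norm\phi_2=1$, the Cauchy--Schwarz inequality gives
\[
\norm G_{\mathrm{op}}^2=\langle g,\phi\otimes\phi\rangle^2\le N\,\PP\big(\langle U,U'\rangle>\tfrac12-s\big),
\]
where $U,U'$ are independent uniform unit vectors. This probability is exponentially small, so the last integral is $o(N^2)$ by \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\rho<\rho_c$. If $\rho<\rhub$, apply Lemma \ref{lem:hub}. This covers all $\tau\in[\tau_-,\tau_+]$. If $\rho\ge\rhub$, apply Lemma \ref{lem:close} for $\tau<\tau_-$, and Lemma \ref{lem:par} or Lemma \ref{lem:cor} for $\tau>\tau_+$.
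\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By Lemma \ref{lem:H}, $u_*\ne u_\circ$, and so $\rhub\le u_*<\radj$. Next, $\radj^3\ge\tau H(\tau)^2>16\tau-8$. Thus $\radj>3.6$, and $\radj>4$ if $\tau\ge4.5$. In either case $\radj>4-1.8/\tau\ge\rcor$. Finally, $\radj^4>3.6(16\tau-8)>38\tau\ge\rpar^4$. Hence $\rho_c<\radj$, and the second claim follows from Theorem \ref{thm:main}(a) and Lemma \ref{lem:adj}.

For $\tau=5$ we have $\rhub=0$, and Lemma \ref{lem:H}(d) gives $\rho_c<3.72$. If $\rho=3.8$, then whp $\eta$ has a point with $\norm x^2\le3.9$. By Lemma \ref{lem:A}, $A(x)\succeq4/3.8$ uniformly in such $x$. By Mecke's formula and the Poisson tail bound, whp each such vertex has degree at least $A(x)/2$.
\end{proof}

\medskip
\noindent\textbf{Note on the proof of Lemma 5.1.} The estimate that is proved and used there is \eqref{eq:claim} with right-hand side $e^{-Bd}$, for every constant $B$. The only property of $M$ that the proof needs is $M\le C^d$. The sentence after \eqref{eq:claim} that mentions $M\to\infty$ should be disregarded: that convergence is neither claimed nor needed.

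\end{document}
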